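# Large Global Volatility Matrix Analysis with Inter-Continental Idiosyncratic Correlation: Sharp Minimax Bounds in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi and Kim model non-synchronized trading hours by requiring the correlation of $d$-day returns to lie within $Cd^{-\beta}$ of the synchronized correlation. Their Structured-POET estimator discards idiosyncratic correlations between continents, and they leave open how to include them. We determine the cost of doing so in a Gaussian two-continent model with strong factors, slowly growing sparsity, and dimension polynomial in the sample size. We prove minimax lower bounds with explicit constants under the spectral, Frobenius, and elementwise norms. These constants are attained when $C$ and $\beta$ are known and countries are sufficiently large and numerous. They are governed by an explicit optimal weighting of return horizons, which is a single horizon only for $\beta=1$. They also have a phase transition in the dimension, caused by stocks that are correlated only at short horizons. As a consequence, the elementwise rate of Structured-POET extends to this model and cannot be improved, whereas no estimator attains its rate for the inverse matrix.

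**Key words:** Exact minimax constant, lag window, multi-level factor model, non-synchronized trading, POET, sparsity.

## 1 Introduction

Latent factor models make large volatility matrices estimable by splitting them into a low-rank part and a sparse part. The POET procedure of Fan et al. (2013) recovers the first by principal component analysis (PCA) and the second by thresholding. Double-POET (Choi and Kim, 2023a) adds a layer of national factors.

International data raise a further difficulty, because continents close at different hours. Choi and Kim (2023b) describe the resulting bias by a Lipschitz condition: it is at most $Cd^{-\beta}$ for returns over $d$ days. Their Structured-POET estimator uses daily returns within continents and $d$-day returns between them. It assumes that only the global factors connect the continents, which excludes dual listings or a firm and its overseas supplier. Their conclusion asks how such idiosyncratic links should be handled.

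Several literatures bear on this question. Cai and Zhou (2012) obtained the minimax rate for sparse covariance matrices from independent observations. Rates for regularized spectral density and long-run covariance matrices appear in Sun et al. (2018), Fiecas et al. (2019), Baek et al. (2023), and Liu et al. (2026). Lag windows are usually compared at a fixed smooth spectrum (Andrews, 1991), and in that framework Kolokotrones et al. (2024) showed that no first-order kernel is optimal. We know of no result that identifies the best use of return horizons, or the minimax constant, under the condition of Choi and Kim.

This paper obtains both. We consider a Gaussian model with strong factors, two continents of $p$ stocks, $T$ days with $\log T\asymp\log p$, and at most $m$ links per stock, where $m$ diverges slowly. The lower bounds apply to every estimator. The matching upper bounds require known $C$ and $\beta$ and a condition on the size and number of countries. For example, when $\beta=1$, the minimax spectral norm error for the inter-continental idiosyncratic block is then
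$$
(1+o(1))\;m\left(\frac{C\max\{9\log p,\;12\log T\}}{T}\right)^{1/3}.
$$
The first term in the maximum is the cost of searching among $p$ partners. The second comes from *decoys*, which are unlinked pairs that are correlated at short horizons. Positive semidefiniteness limits the number of decoys per stock to a power of $T$, which explains the term $\log T$.

We also find the optimal horizon weights for every $\beta>0$. They consist of one horizon and a Pareto tail for $\beta<1$, the window of Newey and West (1987) for $\beta=1$, and a geometric sequence of horizons with alternating signs for $\beta>1$.

The proofs borrow several ideas. Pairing an optimal kernel with a least favorable function follows Korostelev (1993) and Donoho (1994). For $\beta=1$ our extremal problem is of Landau–Kolmogorov type (Arestov, 1972), and oscillating solutions of a different extremal problem appear in Zhao (1997). Signed combinations of sampling scales go back at least to Zhang (2006). We use the truncated second moment method of Ingster (1997) and row-wise mixtures as in Cai and Zhou (2012). The sums of square roots in the elementwise bound parallel the exact recovery thresholds of Butucea et al. (2018).

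Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. The paper is theoretical, and the proofs are in the Appendix.

## 2 Model Setup and Estimation Procedure

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$, and $\|\cdot\|_\infty$ for the spectral, Frobenius, elementwise, and maximum row sum norms. The projection onto the columns of $\mathbf A$ is $\mathbf P_{\mathbf A}$, and $\delta_a$ is the unit mass at $a$.

### 2.1 Multi-Level Factor Model

Continent $s\in\{1,2\}$ has $p$ stocks, grouped into known countries of sizes $p_l$. Its close-to-close returns are
$$
y_t^s=\mathbf B_sG_t^s+\mathbf\Lambda_sF_t^s+u_t^s,\qquad t=1,\dots,T. \tag{2.1}
$$
Here $G_t^s$ contains the $k$ global factors accumulated over the trading day of continent $s$, and $F_t^s$ contains the national factors. The matrix $\mathbf\Lambda_s$ is block diagonal with $p_l\times r_l$ blocks $\mathbf\Lambda^l$.

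Let $\gamma_{ij}(\ell)=\mathrm{corr}(u^1_{it},u^2_{j,t+\ell})$. The correlation of $d$-day sums and the synchronized correlation are
$$
\rho_{ij}(d)=\sum_\ell(1-|\ell|/d)_+\gamma_{ij}(\ell),\qquad \rho_{ij}=\sum_\ell\gamma_{ij}(\ell).
$$
After the gap between closing times is absorbed into $C$, the condition of Choi and Kim (2023b) reads
$$
|\rho_{ij}(d)-\rho_{ij}|\le Cd^{-\beta},\qquad d=1,2,\dots. \tag{2.2}
$$
We call $(i,j)$ a *link* if $\rho_{ij}\neq0$. Let $\mathbf\Theta=(\sigma_i\sigma_j\rho_{ij})$, where $\sigma_i$ and $\sigma_j$ are the idiosyncratic standard deviations of the two stocks. The synchronized volatility matrix is
$$
\mathbf\Sigma=\mathbf B\mathbf B'+\mathbf\Lambda\mathbf\Lambda'+\mathbf\Sigma_u,\qquad
\mathbf\Sigma_u=\begin{pmatrix}\mathbf\Sigma_u^1&\mathbf\Theta\\ \mathbf\Theta'&\mathbf\Sigma_u^2\end{pmatrix}, \tag{2.3}
$$
where $\mathbf B=(\mathbf B_1',\mathbf B_2')'$, $\mathbf\Lambda=\mathrm{diag}(\mathbf\Lambda_1,\mathbf\Lambda_2)$, and $\mathbf\Sigma_u^s=\mathrm{cov}(u_t^s)$. Structured-POET replaces $\mathbf\Theta$ by zero.

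### 2.2 Weighting the Return Horizons

A *horizon weight* is a signed measure $\mu$ on $[1,\infty)$ with total mass one and $\int a\,|\mu|(da)<\infty$. Its lag window is $w_\mu(x)=\int(1-|x|/a)_+\,\mu(da)$. We define its bias constant, variance constant, and index by
$$
b(\mu)=\int a^{-\beta}|\mu|(da),\qquad v(\mu)=\int_{\mathbb R}w_\mu^2,\qquad K(\mu)=b(\mu)^{1/\beta}v(\mu).
$$
The index does not change when all horizons are multiplied by a constant.

For $\beta\le1$, let
$$
\mu_\beta(da)=\frac{1+\beta}{2}\,\delta_1(da)+\frac{1-\beta^2}{2}\,a^{-2-\beta}1\{a>1\}\,da. \tag{2.4}
$$
For $\beta>1$, let
$$
\mu_\beta\ \propto\ \frac{\delta_1}{1+\chi^{\beta-1}}+\sum_{n\ge1}(-1)^n\chi^{-n(1+\beta)}\delta_{\chi^n}, \tag{2.5}
$$
where $\chi>1$ solves
$$
\frac{\beta-1}{1+\chi^{\beta-1}}-\frac{3\beta}{1+\chi^{\beta}}+\frac{3(\beta+1)}{1+\chi^{\beta+1}}-\frac{\beta+2}{1+\chi^{\beta+2}}=0. \tag{2.6}
$$
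Lemma A.1 shows that a solution exists. For instance, $\chi\approx4.96$ when $\beta=2$.

Write $w$, $b$, $v$, and $K_\beta$ for the quantities attached to $\mu_\beta$. For a base horizon $D$, define
$$
w_D(\ell)=\int\Big(1-\frac{|\ell|}{\lceil Da\rceil}\Big)_+\mu_\beta(da),\qquad
\Omega_D(x,y)=\frac1T\sum_{t,t'=1}^Tw_D(t-t')\,x_ty_{t'}'.
$$
Thus $\Omega_D$ combines the covariances of overlapping returns at the horizons $\lceil Da\rceil$. Its bias and noise levels are $b_D=CbD^{-\beta}$ and $s_D=(2vD\log p/T)^{1/2}$. Elementary calculus gives
$$
\Psi(\kappa,z):=\min_{D>0}\{\kappa b_D+zs_D\}=(\kappa z^{2\beta})^{\frac1{1+2\beta}}\psi_T,
$$
where
$$
\psi_T=(1+2\beta)\,C^{\frac1{1+2\beta}}\Big(\frac{K_\beta\log p}{2\beta^2T}\Big)^{\frac{\beta}{1+2\beta}}. \tag{2.7}
$$
Finally, set
$$
\zeta=\min\Big\{1,\ \frac{2\beta}{1+2\beta}\lim\frac{\log T}{\log p}\Big\},
$$
so that $\min\{p,\psi_T^{-2}\}=p^{\zeta+o(1)}$.

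### 2.3 Multi-Horizon POET Procedure

Fix $\eta>0$. We estimate $\mathbf\Theta$ and $\mathbf\Sigma$ in four steps.

1. Apply Double-POET to the daily returns of each continent. That is, let $\widehat{\mathbf B}_s$ contain the $k$ leading eigenvectors of $T^{-1}\sum_ty_t^sy_t^{s\prime}$, scaled by the square roots of their eigenvalues. Subtract $\widehat{\mathbf B}_s\widehat{\mathbf B}_s'$ and obtain each $\widehat{\mathbf\Lambda}^l$ in the same way from its country block. Hard-threshold the final remainder at $\psi_T/\log p$ to get $\widehat{\mathbf\Sigma}_u^s$, with diagonal $(\widehat\sigma_i^2)$. Put
$$
\widehat u_t^s=(\mathbf I-\mathbf P_{\widehat{\mathbf\Lambda}_s})(\mathbf I-\mathbf P_{\widehat{\mathbf B}_s})y_t^s,\qquad
\widehat\rho_{ij}^{\,D}=\frac{\Omega_D(\widehat u_i^1,\widehat u_j^2)}{|\Omega_D(\widehat u_i^1,\widehat u_i^1)\,\Omega_D(\widehat u_j^2,\widehat u_j^2)|^{1/2}}.
$$

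2. For the spectral and Frobenius norms, let $D_1$ and $D_2$ attain $\Psi(1,1)$ and $\Psi(2,\sqrt\zeta)$. The $(i,j)$ entry of $\widehat{\mathbf\Theta}$ is $\widehat\sigma_i\widehat\sigma_j\widehat\rho_{ij}^{\,D_1}$ if
$$
|\widehat\rho_{ij}^{\,D_1}|>s_{D_1}+\eta\psi_T\quad\text{and}\quad|\widehat\rho_{ij}^{\,D_2}|>b_{D_2}+\sqrt\zeta\,s_{D_2}+\eta\psi_T, \tag{2.8}
$$
and is zero otherwise. The first test removes noise, and the second removes decoys.

3. For the elementwise norm, let $D_3$ and $D_4$ attain $\Psi(1,1+\sqrt2)$ and $\Psi(2,1+\sqrt{1+\zeta})$. Let $I_{ij}$ be the set of $x$ such that $|x-\widehat\rho_{ij}^{\,D}|\le b_D+s_D+\eta\psi_T$ for both $D=D_3$ and $D=D_4$. Add the point $0$ to this set if
$$
|\widehat\rho_{ij}^{\,D_3}|\le\sqrt2\,s_{D_3}+\eta\psi_T\quad\text{or}\quad|\widehat\rho_{ij}^{\,D_4}|\le b_{D_4}+\sqrt{1+\zeta}\,s_{D_4}+\eta\psi_T. \tag{2.9}
$$
The $(i,j)$ entry of $\widetilde{\mathbf\Theta}$ is $\widehat\sigma_i\widehat\sigma_j$ times the midpoint of the convex hull of the resulting set, or zero if the set is empty.

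4. Let $\widehat G_t^s=(\widehat{\mathbf B}_s'\widehat{\mathbf B}_s)^{-1}\widehat{\mathbf B}_s'y_t^s$ and $D_0=T^{1/(1+2\beta)}$. Stack $\widehat{\mathbf B}_1$ and $\widehat{\mathbf B}_2\,\Omega_{D_0}(\widehat G^2,\widehat G^1)$ to form $\widehat{\mathbf B}$. Substituting into (2.3) gives $\widehat{\mathbf\Sigma}$ when $\widehat{\mathbf\Theta}$ is used, and $\widetilde{\mathbf\Sigma}$ when $\widetilde{\mathbf\Theta}$ is used.

## 3 Asymptotic Properties

Let $\mathcal P$ be the class of models (2.1) that satisfy the following assumption. The constants $C,\beta>0$ are fixed, the numbers $k$ and $r_l$ are known and bounded, and $M$ is a fixed constant that is sufficiently large in terms of $k$ and $\max_l r_l$.

**Assumption 3.1.**

(i) The four sequences $(G_t^1,G_t^2)$, $F_t^1$, $F_t^2$, and $(u_t^1,u_t^2)$ are independent, centered, stationary, and Gaussian. For each $s$, the sequences $G_t^s$, $F_t^s$, and $u_t^s$ are serially uncorrelated, and the factors have identity covariance.

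(ii) All loadings are bounded by $M$ in absolute value. Moreover, $\lambda_{\min}(\mathbf B_s'(\mathbf I-\mathbf P_{\mathbf\Lambda_s})\mathbf B_s)\ge p/M$ and $\lambda_{\min}(\mathbf\Lambda^{l\prime}\mathbf\Lambda^l)\ge p_l/M$.

(iii) Every pair satisfies (2.2) and $\sum_\ell\log(3+|\ell|)|\gamma_{ij}(\ell)|\le M$. The same holds for the coordinates of $G^1$ and $G^2$, with $M$ in place of $C$ and with synchronized correlation matrix $\mathbf I_k$.

(iv) The eigenvalues of $\mathbf\Sigma_u$ lie in $[1/M,M]$, and its diagonal entries are at most one. Each row and column of $\mathbf\Sigma_u^1$, $\mathbf\Sigma_u^2$, and $\mathbf\Theta$ has at most $m$ nonzero entries.

(v) As $p\to\infty$, the ratio $\log T/\log p$ has a limit in $(0,\infty)$, $m\to\infty$, $m=p^{o(1)}$, and $p_l\asymp p^c$ for some $c\in(0,1)$.

**Remark 3.1.** Part (i) makes correlations within a continent the same at all horizons, as in Choi and Kim (2023b). Parts (ii) and (iv) correspond to their strong factor, exactly sparse case, $a_1=a_2=1$ and $q=0$. We also require the global loadings to be separated from the span of the national ones. The bound on the diagonal of $\mathbf\Sigma_u$ fixes the unit of measurement.

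Our first result identifies the best horizon weight.

**Theorem 3.1.** *For every $\beta>0$, the weight $\mu_\beta$ minimizes $K$, and it is the only minimizer up to a rescaling of the horizons. Moreover, $1/2\le K_\beta\le2/3$, with $K_\beta=2/3$ if and only if $\beta=1$, and $K_\beta\to1/2$ as $\beta\to\infty$. For $\beta\le1$,*
$$
K_\beta=\frac{1+\beta}{1+2\beta}\left(\frac{(1+\beta)(2+\beta)}{2(1+2\beta)}\right)^{1/\beta}.
$$

The number $K_\beta$ limits all estimators, whether or not they are built from lower-frequency returns. Define
$$
\mathcal R_2=\max\{\Psi(1,1),\Psi(2,\sqrt\zeta)\}=\max\{1,2\zeta^\beta\}^{\frac1{1+2\beta}}\psi_T,
$$
$$
\mathcal R_\infty=\tfrac12\max\{\Psi(1,1+\sqrt2),\ \Psi(2,1+\sqrt{1+\zeta})\}.
$$

**Theorem 3.2.** *Suppose that Assumption 3.1 holds, and fix $\epsilon>0$. For any sequence of estimators $\mathbf X$, each of the following events has a probability whose supremum over $\mathcal P$ tends to one:*
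$$
\|\mathbf X-\mathbf\Theta\|\ge(1-\epsilon)m\mathcal R_2,\qquad
\|\mathbf X-\mathbf\Theta\|_F\ge(1-\epsilon)\sqrt{pm}\,\mathcal R_2,\qquad
\|\mathbf X-\mathbf\Theta\|_{\max}\ge(1-\epsilon)\mathcal R_\infty,
$$
$$
\|\mathbf X-\mathbf\Sigma\|_{\max}\ge(1-\epsilon)\mathcal R_\infty,\qquad
\|\mathbf X-\mathbf\Sigma^{-1}\|\ge(1-\epsilon)m\mathcal R_2 .
$$
*This remains true if the factors and loadings are observed.*

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and that $\zeta<\min\{c,2-2c\}$. Then, with probability tending to one uniformly over $\mathcal P$,*
$$
\|\widehat{\mathbf\Theta}-\mathbf\Theta\|\le(1+3\eta)m\mathcal R_2,\qquad
\|\widehat{\mathbf\Theta}-\mathbf\Theta\|_F\le(1+3\eta)\sqrt{pm}\,\mathcal R_2,
$$
$$
\|\widetilde{\mathbf\Theta}-\mathbf\Theta\|_{\max}\le(1+3\eta)\mathcal R_\infty,\qquad
\|\widetilde{\mathbf\Sigma}-\mathbf\Sigma\|_{\max}\le(1+3\eta)\mathcal R_\infty .
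$$
*In addition, $\|\widehat{\mathbf\Sigma}^{-1}-\mathbf\Sigma^{-1}\|=O_P(m\psi_T)$ uniformly over $\mathcal P$.*

Since $\eta$ is arbitrary, the first four lower bounds are exact in this range, and the fifth has the optimal order.

**Remark 3.2.** The condition on $\zeta$ says that each country has polynomially more than $\psi_T^{-2}$ stocks and that there are polynomially more than $\psi_T^{-1}$ countries. It is used only to remove the latent factors. If $u_t^s$ is observed and used in Step 1, the three bounds for $\mathbf\Theta$ hold for every $\zeta$.

**Remark 3.3.** Decoys determine $\mathcal R_2$ exactly when $\zeta>2^{-1/\beta}$. For $\beta=1$ the transition occurs at $p=T^{4/3}$, which lies inside the range of Theorem 3.3 when $1/2<c<3/4$. Substituting $K_1=2/3$ gives the formula in the Introduction.

We now compare these results with Theorem 3.1 of Choi and Kim (2023b). In the range of Theorem 3.3, and with the best choice of $d$, their bounds are of order $\psi_T$ both for $\mathbf\Sigma$ in the elementwise norm and for $\mathbf\Sigma^{-1}$ in the spectral norm. Once links are allowed, the first rate remains attainable and is optimal. The second is unattainable, and the loss is exactly the diverging factor $m$.

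Structured-POET itself is inconsistent over $\mathcal P$, because its inter-continental block has rank at most $k$. Indeed, take $\mathbf\Theta=\mathbf I/2$. A principal submatrix of order $2k+1$ of the error in that block is $-\mathbf I/2$ plus a singular matrix, so it has an entry of size at least $1/(4k+2)$. This does not contradict their theorem, which assumes a low-rank inter-continental block.

The index also shows how much the sampling scheme matters. Their non-overlapping $d$-day returns have bias bound $Cd^{-\beta}$ and, for independent stocks, variance $d/T$, which corresponds to $K=1$. One overlapping horizon has $K=2/3$, the classical gain from overlapping (Meketon and Schmeiser, 1984). The error (2.7) depends on the index through $K/T$. By this measure, non-overlapping returns waste between one third and one half of the sample, while one overlapping horizon wastes at most one quarter, and nothing when $\beta=1$.

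## 4 Conclusion

We have determined the minimax cost of inter-continental idiosyncratic correlation under the Lipschitz condition of Choi and Kim, in a Gaussian model with sufficiently large and numerous countries. The cost depends on an explicit optimal horizon weight and on the number of decoys that a stock can have.

Our procedure uses $C$ and $\beta$, and we have not studied adaptation to them. For $\mathbf\Sigma^{-1}$ we obtain the order of the risk but not its constant. Weak factors, approximate sparsity, non-Gaussian returns, and the relative Frobenius norm are not covered.

## Appendix A: Proofs

We write $\psi$ for $\psi_T$.

### A.1 Proof of Theorem 3.1

For $f\in L^1\cap L^2(0,\infty)$, let $U_f(x)=\int_0^\infty\min(x,y)f(y)\,dy$. This function is determined by $U_f(0)=0$, $U_f''=-f$, and $U_f'(\infty)=0$. Let $U=U_w$ and $P(x)=x^{\beta-1}U(x)$.

**Lemma A.1.** *If $\beta>1$, equation (2.6) has a root $\chi>1$. For every $\beta>0$, we have $\lambda:=P(1)>0$, $|P|\le\lambda$, and $P(a)\mu_\beta(da)=\lambda|\mu_\beta|(da)$.*

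*Proof.* First let $\beta\le1$. Integrating (2.4) gives
$$
w(x)=1-\frac{3(1+\beta)}{2(2+\beta)}x\quad(0\le x\le1),\qquad w(x)=\frac{1-\beta}{2(2+\beta)}x^{-1-\beta}\quad(x\ge1).
$$
Put $\lambda=1/\{2\beta(2+\beta)\}$. The three conditions that determine $U$ are satisfied by $U(x)=\lambda x^{1-\beta}$ for $x\ge1$, together with
$$
U(1-y)/\lambda=1-(1-\beta)y-\tfrac{\beta(1-\beta)}2y^2-\tfrac{\beta(1+\beta)}2y^3,\qquad 0\le y\le1.
$$
This cubic decreases to zero at $y=1$, so it is nonnegative. In the expansion $(1-y)^{1-\beta}=1-\sum_{n\ge1}c_ny^n$, we have $c_n\ge0$, $\sum c_n\le1$, $c_1=1-\beta$, and $c_2=\beta(1-\beta)/2$. Hence $\sum_{n\ge3}c_ny^n\le\beta(1+\beta)y^3/2$, and the cubic is at most $(1-y)^{1-\beta}$. This proves the claim for $\beta\le1$.

Now let $\beta>1$. The left side of (2.6) is positive for large $\chi$. At $\chi=e^t$ it equals $-(2\beta+1)t^3/4+O(t^5)$ as $t\downarrow0$. Hence a root exists.

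Let $h_j=1/(1+\chi^{\beta+j})$, and let $\nu_n$, $n\ge0$, be the weights in (2.5). Then $\sum_{n\ge1}\nu_n\chi^{jn}=-h_{1-j}$ for $j\le2$. In particular, the total mass is $N=h_{-1}-h_1>0$, and $\sum_{n\ge0}\nu_n\chi^{2n}=0$. The function $f(y)=(1-y/a)_+$ has $U_f(x)=\{a^3-(a-x)_+^3\}/(6a)$. Therefore
$$
U(x)=-\frac1{6N}\sum_{n\ge0}\nu_n\chi^{-n}(\chi^n-x)_+^3 .
$$
It follows that $U(\chi x)=-\chi^{1-\beta}U(x)$, and so $P(\chi x)=-P(x)$, for $x\ge1$. It also follows that
$$
6NU(1)=h_{-1}-3h_0+3h_1-h_2,\qquad 2NU'(1)=-(h_0-2h_1+h_2),\qquad 2NU'(0)=h_{-1}-h_0 .
$$
Thus $U'(0)>0$, and $U'(1)<0$ by convexity of $j\mapsto h_j$.

Let $Q(x)=(\beta-1)U(x)+xU'(x)=x^{2-\beta}P'(x)$. This function is $C^1$, and it is cubic on $[0,1]$ and on $[1,\chi]$. Equation (2.6) states that $Q(1)=0$, which gives $\lambda=-U'(1)/(\beta-1)>0$. The scaling relation gives $Q(\chi)=0$ and $Q'(\chi)=-\chi^{-\beta}Q'(1)$. If $Q'(1)=0$, then $Q$ vanishes on $[1,\chi]$, contradicting $P(\chi)=-P(1)$.

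A cubic that vanishes at both ends of an interval, with slopes of opposite signs there, has no zero inside. Hence $P$ decreases from $\lambda$ to $-\lambda$ on $[1,\chi]$, and $Q'(1)<0$. Since $Q(0)=0$ and $Q'(0)=\beta U'(0)>0$, the same fact shows that $P$ increases from $0$ to $\lambda$ on $[0,1]$. The relation $P(\chi x)=-P(x)$ completes the proof. ∎

Suppose that $|U_f(x)|\le\lambda_fx^{1-\beta}$ for all $x>0$. Take any horizon weight $\mu$ and any $t>0$. Integrate the identity $1=\min(ta,y)/(ta)+(1-y/(ta))_+$ against $f(y)\,dy\,\mu(da)$. The Cauchy–Schwarz inequality gives
$$
\int_0^\infty f\ \le\ \lambda_f\,b(\mu)\,t^{-\beta}+\|f\|_2\sqrt{v(\mu)t/2}. \tag{A.1}
$$
The minimum of the right side over $t$ is a strictly increasing function of $K(\mu)$. For $f=w$, Lemma A.1 gives equality at $\mu=\mu_\beta$ and $t=1$. Hence $\mu_\beta$ minimizes $K$, and
$$
\int_0^\infty w=\min_{t>0}\{\lambda bt^{-\beta}+v\sqrt t/2\}, \tag{A.2}
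$$
with the minimum attained at $t=1$. Any minimizer $\mu$ forces equality in the Cauchy–Schwarz step for some $t$, so $w_\mu(\cdot/t)=w$. Since $\mu(da)=a\,w_\mu''(da)$, uniqueness follows. As $K(\delta_1)=2/3$, we obtain $K_\beta\le2/3$, with equality only for $\beta=1$.

For $\beta\le1$, direct integration gives
$$
b=\frac{(1+\beta)(2+\beta)}{2(1+2\beta)}=1-\frac{\beta(1-\beta)}{2(1+2\beta)}.
$$
Stationarity of (A.2) at $t=1$ gives $v=4\beta\lambda b=(1+\beta)/(1+2\beta)$. This proves the formula for $K_\beta$. Bernoulli's inequality then yields $K_\beta\ge(1+\beta)(1+5\beta)/\{2(1+2\beta)^2\}\ge1/2$.

For $\beta\ge1$, apply (A.1) to $f(y)=(4-6y)1\{y<1\}$. Here $U_f(x)=x(1-x)_+^2$, $\int f=1$, $\|f\|_2=2$, and $\lambda_f=4\beta^\beta/(\beta+2)^{\beta+2}$. Minimizing over $t$ gives
$$
K_\beta\ge\frac{2\beta(\beta+2)}{(1+2\beta)^2}\left(\frac{(\beta+2)^2}{4(1+2\beta)}\right)^{1/\beta}
\ge\min\left\{\frac{2\beta(\beta+2)}{(1+2\beta)^2},\ \frac{\beta(\beta+2)^3}{2(1+2\beta)^3}\right\}\ge\frac12 .
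$$
The last step uses $\beta(\beta+2)^3-(1+2\beta)^3=(\beta-1)^3(\beta+1)$.

Finally, take $\mu=\delta_1+(\delta_1-\delta_{1+\epsilon})/(2\epsilon)$. Then $b(\mu)^{1/\beta}\to1$ as $\beta\to\infty$, and $v(\mu)\to2\int_0^1(1-3x/2)^2dx=1/2$ as $\epsilon\to0$. Hence $K_\beta\to1/2$. ∎

### A.2 Proof of Theorem 3.2

We first turn the optimal window into a least favorable cross-correlation sequence.

**Lemma A.2.** *For fixed $\kappa,z>0$, there is an even sequence $g$ such that*
$$
\sum_\ell g(\ell)=\Psi(\kappa,z),\qquad\Big|\sum_\ell\min(|\ell|/d,1)\,g(\ell)\Big|\le\kappa Cd^{-\beta}\quad(d=1,2,\dots),\qquad T\|g\|_2^2\le2z^2\log p,
$$
*and $\sum_\ell\log(3+|\ell|)|g(\ell)|=O(\psi\log T)$.*

*Proof.* Put $c_g=\kappa C/(2\lambda D^{1+\beta})$, where $D$ solves $Tc_g^2Dv=2z^2\log p$. Define
$$
g(\ell)=c_g\int(1-|x-\ell|)_+\,w(x/D)\,dx .
$$
If $f$ is bounded and linear between consecutive integers, then $\sum f(\ell)g(\ell)=c_g\int f(x)w(x/D)\,dx$. With $f=1$, identity (A.2) gives $\sum g(\ell)=\min_t\{\kappa b_{Dt}+zs_{Dt}\}=\Psi(\kappa,z)$. With $f(x)=\min(|x|/d,1)$, the sum equals $2c_gD^2U(d/D)/d$, whose absolute value is at most $\kappa Cd^{-\beta}$ by Lemma A.1. Jensen's inequality gives $\|g\|_2^2\le c_g^2Dv$. The last claim follows from $|w(x)|=O((1+|x|)^{-1-\beta})$ and $c_gD\asymp\psi$. ∎

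For an array $\gamma=(\gamma_{ij}(\ell))$, let $\|\gamma\|_*$ be the supremum over frequencies of the spectral norm of its matrix Fourier series. If $\|\gamma\|_*<1$, there is a stationary Gaussian process with these cross-correlations in which each $u^s_t$ is i.i.d. $N(0,\mathbf I)$. Let $P_\gamma$ be the law of $T$ observations. Its covariance matrix is $\mathbf I+\mathbf\Delta_\gamma$, where $\mathbf\Delta_\gamma$ is linear in $\gamma$ and $\|\mathbf\Delta_\gamma\|\le\|\gamma\|_*$.

**Lemma A.3.** *Fix $\delta\in(0,1)$ and a set of $N\ge p^\delta$ positions $e=(i,j)$. Suppose that $\|\gamma\|_*\le p^{-\delta}$, $\|g\|_1\le p^{-\delta}$, and $T\|g\|_2^2\le2(1-\delta)\log N$. Let $P_e$ be the law obtained by adding $\pm g$ to $\gamma$ at position $e$, with arbitrary fixed signs. There is $\delta'>0$, depending only on $\delta$, such that for large $p$:*

*(i) the total variation distance between $P_\gamma$ and $N^{-1}\sum_eP_e$ is at most $p^{-\delta'}$;*

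*(ii) $N^{-1}\sum_eP_e(e\in\widehat{\mathcal E})\le p^{-\delta'}$ for every data-dependent set $\widehat{\mathcal E}$ of at most $p^{\delta'}$ positions.*

*Proof.* Let $\mathbf\Delta_e$ be the change in the covariance matrix. Then $\|\mathbf\Delta_e\|\le p^{-\delta}$, $\|\mathbf\Delta_e\|_F^2\le2T\|g\|_2^2$, and $\mathrm{tr}(\mathbf\Delta_e\mathbf\Delta_{e'})=0$ for $e\ne e'$. Put $\mathbf H_e=(\mathbf I+\mathbf\Delta_\gamma)^{-1/2}\mathbf\Delta_e(\mathbf I+\mathbf\Delta_\gamma)^{-1/2}$. Then $\|\mathbf H_e\|=O(p^{-\delta})$ and $\|\mathbf H_e-\mathbf\Delta_e\|_F=O(p^{-\delta}\sqrt{\log p})$.

Let $L_e=dP_e/dP_\gamma$ and $t=\delta/2$. Gaussian integration under $P_\gamma$, followed by expansion of the log-determinants, gives
$$
\mathbb EL_eL_{e'}=\det(\mathbf I-\mathbf H_e\mathbf H_{e'})^{-1/2}=1+O(p^{-\delta}\log p)\qquad(e\ne e'),
$$
$$
\mathbb EL_e^{1+t}=\det(\mathbf I+\mathbf H_e)^{-t/2}\det(\mathbf I-t\mathbf H_e)^{-1/2}
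=\exp\Big\{\frac{t(1+t)}4\|\mathbf\Delta_e\|_F^2+o(1)\Big\}\le2N^{t(1-\delta/2)} .
$$
Let $\bar L_e=L_e1\{L_e\le N^{1-\delta/4}\}$. By Markov's inequality, $\mathbb E(L_e-\bar L_e)\le\pi:=2N^{-\delta^2/8}$. Hence
$$
\mathbb E\Big(N^{-1}\sum_e\bar L_e-1\Big)^2\le N^{-\delta/4}+2\pi+O(p^{-\delta}\log p),
$$
and (i) follows. The quantity in (ii) is at most $\pi+p^{\delta'}N^{-\delta/4}$. ∎

**The submodel.** In each country, give $k+r_l$ disjoint groups of $\lfloor p_l/(2k+2r_l)\rfloor$ stocks a unit loading on one factor each. Set all other loadings to zero, and take $G^1=G^2$ and $\mathbf\Sigma_u^s=\mathbf I$. The factors are independent of $u$ and have a fixed law, so it suffices to consider estimators that observe $u$.

Fix a small $\eta\in(0,\zeta/4)$ and one of the two cases $(\kappa,a)=(1,1)$ or $(\kappa,a)=(2,\zeta)$. Let $n$ be the largest power of two not exceeding $p^{a-\eta}$, and let $p'=n\lfloor p/n\rfloor\sim p$. Let $(\varepsilon_{ij})$ have $p'/n$ diagonal blocks, and zeros elsewhere. Each block is the Kronecker product of a Hadamard matrix of order $n/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. This matrix has norm $\sqrt{2n}$, and each nonzero row has $n/2$ entries of each sign. Let $\mathcal E$ be its support.

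Take $g$ from Lemma A.2, with $z$ chosen below, and put $\theta=\Psi(\kappa,z)$. Let $g_0=0$ if $\kappa=1$, and $g_0=(\theta\delta_0-g)/2$ if $\kappa=2$. In both cases $g_0$ and $g_0+g$ satisfy (2.2), and their sums are $0$ and $\theta$. For $\mathcal L\subset\mathcal E$ with at most $m$ positions in each row and column, define
$$
\gamma_{ij}^{\mathcal L}=\varepsilon_{ij}\big(g_0+1\{(i,j)\in\mathcal L\}\,g\big).
$$
Since $\psi\le p^{-\zeta/2+o(1)}$,
$$
\|\gamma^{\mathcal L}\|_*\le\sqrt{2n}\,\|g_0\|_1+m\|g\|_1\le p^{-\eta/2+o(1)}.
$$
So this model belongs to $\mathcal P$ for large $p$, with $\Theta_{ij}=\theta\varepsilon_{ij}1\{(i,j)\in\mathcal L\}$. The norm bound survives $O(m)$ further additions of bounded multiples of $g$. We apply Lemma A.3 with $\delta=\eta/3$ throughout.

**Spectral norm.** Let $z=\sqrt{a-2\eta}$ and $m'=\lfloor(1-\eta)m\rfloor$. Independently for each row $i\le p'$, draw a uniform sign $\xi_i$. Then make $m'$ independent uniform picks among the $n/2$ positions of that row with $\varepsilon_{ij}=\xi_i$. Let $\mathcal L$ consist of the picked positions whose column is picked by at most $m$ rows. Define $\mathcal L_{-i}$ in the same way with row $i$ omitted.

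Let $\mathcal G_i$ be the event that the picks of row $i$ are distinct and lie in columns picked by fewer than $m$ other rows. The number of other rows that pick a given column is a sum of independent indicators with mean at most $m'$. The Chernoff bound gives
$$
P(\mathcal G_i^c)\le m^2/n+me^{-\eta^2m/2}=o(1).
$$
On $\mathcal G_i$, the array $\gamma^{\mathcal L}$ equals $\gamma^{\mathcal L_{-i}}$ with $\xi_ig$ added at each pick of row $i$. When studying row $i$, we may therefore generate the data from the latter array, at a cost of $o(1)$ in total variation.

Condition on $\xi_i$ and on the other rows, and remove the picks one at a time using Lemma A.3(i). The law of the data is within $mp^{-\delta'}=o(1)$ of $P_{\gamma^{\mathcal L_{-i}}}$, which does not involve $\xi_i$. Consequently, $\mathbb E(\xi_i\phi)=o(1)$ uniformly over functions $|\phi|\le1$ of the data and the other signs.

Let $\phi_i$ be the $i$th row sum of $\mathbf X/(m'\theta)$, clipped to $[-1,1]$. Taking $\phi=\phi_i\phi_{i'}\xi_{i'}$ for $i'\ne i$ shows that $\mathbb E(p^{-1}\sum_i\xi_i\phi_i)^2=o(1)$. On $\mathcal G_i$, the $i$th row sum of $\mathbf\Theta$ is $\xi_im'\theta$. Applying $\mathbf X-\mathbf\Theta$ to the vector of ones gives
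$$
\|\mathbf X-\mathbf\Theta\|^2\ge\frac{(m'\theta)^2}p\sum_{i\le p'}1_{\mathcal G_i}(1-2\xi_i\phi_i)=(m'\theta)^2(1-o_P(1)).
$$

**Frobenius norm.** Use the same prior, and let $\widehat{\mathcal E}_i$ be the set of positions in row $i$ where $|X_{ij}|>\eta\theta$. If it has more than $p^{\delta'}$ elements, the squared error of the row is at least $(p^{\delta'}-m)\eta^2\theta^2\ge m\theta^2$.

Next apply Lemma A.3(ii) to each pick, conditionally on all other prior variables. The probability that $\widehat{\mathcal E}_i$ has at most $p^{\delta'}$ elements and contains a pick is $o(1)$. So each row $i\le p'$ has squared error at least $m'(1-\eta)^2\theta^2$ with probability $1-o(1)$. By Markov's inequality,
$$
\|\mathbf X-\mathbf\Theta\|_F^2\ge pm'(1-\eta)^2\theta^2(1-o_P(1)).
$$

**Elementwise norm.** Let $z_0=\sqrt{1+a-2\eta}$, $z_1=\sqrt{1-2\eta}$, and $z=z_0+z_1$. Draw $\mathcal L$ uniformly among the subsets of $\mathcal E$ of size $\lceil p^{1-\eta}\rceil$. Some row or column contains more than $m$ links with probability at most $2p(|\mathcal L|/p')^m=o(1)$. In that event, use $\gamma=0$.

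Fix an integer $J$. Choose at random one link $e_0$ and $J$ distinct positions $e_1,\dots,e_J\in\mathcal E\setminus\mathcal L$. Give each of these $J+1$ positions the sequence $\varepsilon_{ij}(g_0+z_0g/z)$. This subtracts $z_1g/z$ at one of $p^{1-\eta+o(1)}$ positions, and then, $J$ times, adds $z_0g/z$ at one of $p^{1+a-\eta+o(1)}$ positions. By Lemma A.3(i), the joint law of $\mathcal L$ and the data changes by $o(1)$ in total variation.

The modified array depends only on $\mathcal L\setminus\{e_0\}$ and the unordered set $\{e_0,\dots,e_J\}$. Given these, $e_0$ is uniform on that set. Hence no rule recovers $\mathcal L$ with probability above $1/(J+1)+o(1)$. An error $\|\mathbf X-\mathbf\Theta\|_{\max}<\theta/2$ would reveal $\mathcal L$. Since $J$ is arbitrary, this event has probability $o(1)$.

**Completion.** Taking $\eta$ small, and the better of the two cases $(\kappa,a)$, proves the three bounds for $\mathbf\Theta$. The bound for $\mathbf\Sigma$ follows because $\mathbf B$ is fixed in the submodel.

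For the inverse, carry out the spectral norm construction on $\lfloor p/2\rfloor$ stocks with zero loadings in each continent. This changes $\mathcal R_2$ by a factor $1+o(1)$. These stocks form a diagonal block $\left(\begin{smallmatrix}\mathbf I&\mathbf\Theta\\\mathbf\Theta'&\mathbf I\end{smallmatrix}\right)$ of $\mathbf\Sigma$, with $\|\mathbf\Theta\|\le m\theta=o(1)$. The upper right block of its inverse is $-\mathbf\Theta+o(m\theta)$ in the spectral norm, so the bound for $\mathbf\Theta$ transfers. ∎

### A.3 Proof of Theorem 3.3

All bounds below are uniform over $\mathcal P$. Let $D\in\{D_0,\dots,D_4\}$ and $\mathbf W=(w_D(t-t'))_{t,t'\le T}$. Integrating the corresponding facts for triangular windows against $\mu_\beta$ gives
$$
\|\mathbf W\|+\sup_\ell|\ell\,w_D(\ell)|=O(D),\quad
\sum_\ell w_D(\ell)^2\sim vD,\quad
\sum_\ell\{w_D(\ell+1)-w_D(\ell)\}^2=O(1/D). \tag{A.3}
$$

**Lemma A.4.** *Let $n$ be fixed, and let $x_1,\dots,x_n$ be jointly stationary centered Gaussian sequences, each serially uncorrelated with unit variance. For a bounded symmetric matrix $\mathbf A$, let $Z=\sum_{a,a'}A_{aa'}\{\Omega_D(x_a,x_{a'})-\mathbb E\Omega_D(x_a,x_{a'})\}$.*

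*(i) $\mathbb E\Omega_D(x_a,x_{a'})=O(1)$ and $\mathrm{var}(Z)=O(D/T)$.*

*(ii) For every $t>0$, $|Z|\le\sqrt{2t\,\mathrm{var}(Z)}+O(tD/T)$ with probability at least $1-2e^{-t}$.*

*(iii) If the $x_a$ are standardized idiosyncratic components with synchronized correlation matrix $\mathbf R$, then $\mathrm{var}(Z)\le\{2\,\mathrm{tr}(\mathbf{ARAR})+o(1)\}\,vD/T$.*

*Proof.* The Toeplitz matrix of a triangular window is positive semidefinite with trace $T$. By the Cauchy–Schwarz inequality, $|\mathbb E\Omega_D(x_a,x_{a'})|$ is at most the total variation of $\mu_\beta$.

The covariance matrix $\mathbf\Gamma$ of the stacked observations has norm at most $n$. We can write $Z=\sum_h\tau_h(\xi_h^2-1)$, where the $\xi_h$ are independent standard normal variables and the $\tau_h$ are the eigenvalues of $T^{-1}\mathbf\Gamma^{1/2}(\mathbf A\otimes\mathbf W)\mathbf\Gamma^{1/2}$. By (A.3), $\mathrm{var}(Z)=2\|\tau\|_2^2=O(D/T)$ and $\max|\tau_h|=O(D/T)$. This proves (i). Part (ii) is the Chernoff bound obtained from $\log\mathbb Ee^{xZ}\le x^2\|\tau\|_2^2/(1-2|x|\max|\tau_h|)$.

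For (iii), let $\mathbf S_\ell$ be the $T\times T$ matrix of the shift by $\ell$. By (A.3) and telescoping, $\|\mathbf W\mathbf S_\ell-\mathbf W\|_F=o(\sqrt{TD})$ for each fixed $\ell$. The same quantity is $O(\sqrt{TD})$ uniformly in $\ell$. Each block of $\mathbf\Gamma$ has the form $\sum_\ell\gamma(\ell)\mathbf S_\ell$, and Assumption 3.1(iii) makes the tails of this sum uniformly small. Hence
$$
\|(\mathbf A\otimes\mathbf W)\mathbf\Gamma-\mathbf{AR}\otimes\mathbf W\|_F=o(\sqrt{TD}).
$$
Substitute this into $\mathrm{var}(Z)=2T^{-2}\mathrm{tr}[\{(\mathbf A\otimes\mathbf W)\mathbf\Gamma\}^2]$, and use $\|\mathbf W\|_F^2\le(v+o(1))TD$. ∎

Put $\omega=\sqrt{\log p/T}+p^{c-1}+p^{-c/2}$. The condition on $\zeta$ gives $\omega=o(\psi/\log p)$.

**Lemma A.5.** *There are orthogonal matrices $\mathbf H_s$ and $\mathbf J_l$ such that $\|\widehat{\mathbf B}_s-\mathbf B_s\mathbf H_s\|_{\max}$ and $\max_l\|\widehat{\mathbf\Lambda}^l-\mathbf\Lambda^l\mathbf J_l\|_{\max}$ are $O_P(\omega)$. Moreover, for $D\in\{D_1,\dots,D_4\}$ and all $s,s'$,*
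$$
\|\Omega_D(\widehat u^s,\widehat u^{s'})-\Omega_D(u^s,u^{s'})\|_{\max}=o_P(\psi).
$$

*Proof.* We start with a deterministic fact. Let $\mathbf A$ have $n$ rows, a bounded number of columns, bounded entries, and $\lambda_{\min}(\mathbf A'\mathbf A)\ge n/M$. Let $\widehat{\mathbf A}$ be the PCA loadings of $\mathbf A\mathbf A'+\mathbf E$, where $\mathbf E$ is symmetric and $\|\mathbf E\|_\infty=O(n\omega)$. Let $\mathbf V$ be the diagonal matrix of the leading eigenvalues.

By Weyl's inequality, these eigenvalues are of order $n$, and $\|\widehat{\mathbf A}\widehat{\mathbf A}'-\mathbf A\mathbf A'\|=O(n\omega)$. The eigenvector equation reads
$$
\widehat{\mathbf A}=\mathbf A\mathbf H_0+\mathbf E\widehat{\mathbf A}\mathbf V^{-1},\qquad \mathbf H_0=\mathbf A'\widehat{\mathbf A}\mathbf V^{-1}=O(1).
$$
It gives first $\|\widehat{\mathbf A}\|_{\max}=O(1)$, and then $\|\widehat{\mathbf A}-\mathbf A\mathbf H_0\|_{\max}=O(\omega)$. Hence $\mathbf H_0\mathbf H_0'=\mathbf I+O(\omega)$, and $\mathbf H_0$ may be replaced by its orthogonal polar factor.

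The daily sample covariance of a continent has elementwise error $O_P(\sqrt{\log p/T})$. In the global step, therefore, $\|\mathbf E\|_\infty=O_P(p\sqrt{\log p/T}+p^c+m)=O_P(p\omega)$. In the national step, $\|\mathbf E\|_\infty=O_P(p_l\omega+m)=O_P(p_l\omega)$ uniformly in $l$. This proves the first claim.

Let $\mathbf M_s=(\mathbf I-\mathbf P_{\mathbf\Lambda_s})(\mathbf I-\mathbf P_{\mathbf B_s})$, and let $\widehat{\mathbf M}_s$ be its estimate. The first claim gives $\|\widehat{\mathbf M}_s-\mathbf M_s\|_\infty=O_P(\omega)$, and Lemma A.4 gives $\|\Omega_D(y^s,y^{s'})\|_{\max}=O_P(1)$. At a cost of $O_P(\omega)$, we may thus replace $\widehat u^s$ by
$$
\mathbf M_sy^s=u^s+e^u+e^F,\qquad e^u=(\mathbf M_s-\mathbf I)u^s,\qquad e^F=-(\mathbf I-\mathbf P_{\mathbf\Lambda_s})\mathbf P_{\mathbf B_s}\mathbf\Lambda_sF^s .
$$
The entries of $\mathbf P_{\mathbf B_s}$ are $O(1/p)$, and those of the blocks of $\mathbf P_{\mathbf\Lambda_s}$ are $O(p^{-c})$. So the coordinates of $e^u$ and $e^F$ have variances $O(p^{-c})$ and $O(p^{c-1})$.

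Expand $\Omega_D$ bilinearly. By Lemma A.4(ii) and a union bound, every term containing $e^u$ or $e^F$ is within $o_P(\psi)$ of its mean. The mean is zero if exactly one argument is $e^F$, by independence. Otherwise it is $O(p^{-c/2}+p^{c-1})=o(\psi)$, by Lemma A.4(i). ∎

Let $x_i$ and $x_j$ be the standardized idiosyncratic components of stocks in continents 1 and 2, and put $\bar\rho_{ij}^{\,D}=\mathbb E\Omega_D(x_i,x_j)$. By (A.3), $\bar\rho_{ij}^{\,D}=\int\rho_{ij}(\lceil Da\rceil)\,\mu_\beta(da)+O(D/T)$. Hence
$$
|\bar\rho_{ij}^{\,D}-\rho_{ij}|\le b_D+O(D/T)=b_D+o(\psi). \tag{A.4}
$$

**Lemma A.6.** *Let $D\in\{D_1,\dots,D_4\}$, $a\in[0,1]$, and $\epsilon>0$. Let $\mathcal E$ be a nonrandom set with at most $p^{a+o(1)}$ pairs in each row and column. With probability tending to one:*

*(i) $|\widehat\rho_{ij}^{\,D}-\bar\rho_{ij}^{\,D}|\le(\sqrt{1+a}+\epsilon)s_D$ on $\mathcal E$;*

*(ii) $|\widehat\rho_{ij}^{\,D}-\bar\rho_{ij}^{\,D}|\le(\sqrt a+\epsilon)s_D$ on $\mathcal E$, apart from a bounded number of pairs in each row and column.*

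*Proof.* Let $Z_{ij}$, $Z_{ii}$, and $Z_{jj}$ be the centered values of $\Omega_D$ at $(x_i,x_j)$, $(x_i,x_i)$, and $(x_j,x_j)$. By Lemma A.4, all of them are $O(\psi)$ with probability tending to one. Lemma A.5 and a Taylor expansion give, uniformly,
$$
\widehat\rho_{ij}^{\,D}-\bar\rho_{ij}^{\,D}=Z_{ij}-\rho_{ij}(Z_{ii}+Z_{jj})/2+o_P(\psi).
$$
By Lemma A.4(iii), the leading term has variance at most $\{(1-\rho_{ij}^2)^2+o(1)\}vD/T$. Part (i) follows from Lemma A.4(ii) and a union bound over $p^{1+a+o(1)}$ pairs.

For (ii), fix $n$ such that $\sqrt{(n+1)(na+2)}<n(\sqrt a+\epsilon/2)$, and then fix a small $\delta>0$. The correlation matrix of $\mathbf\Sigma_u$ has norm at most $M^2$. So each stock has synchronized idiosyncratic correlation above $\delta$ in absolute value with at most $M^4/\delta^2$ stocks.

Suppose that row $i$ has more than a sufficiently large constant number of violations. Greedy selection then gives violations $j_1,\dots,j_n$ such that all correlations among $i,j_1,\dots,j_n$ are at most $\delta$ in absolute value. If $\delta$ is small, the expansion shows that some signed sum $\sum_h\pm Z_{ij_h}$ exceeds $n(\sqrt a+\epsilon/2)s_D$.

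For small $\delta$, Lemma A.4(iii) bounds the variance of each such sum by $(n+1)vD/T$. Lemma A.4(ii) with $t=(na+2)\log p$ bounds the probability of the exceedance by $2p^{-na-2}$. There are at most $p^{1+na+o(1)}$ such sums, so the total probability tends to zero. Columns are treated in the same way. ∎

**Counting decoys.** Apply Lemma A.4(i) to linear combinations of the stocks within each continent. It shows that the matrix $(\bar\rho_{ij}^{\,D})$ has bounded spectral norm. Call a pair with $\rho_{ij}=0$ a *decoy* at $D$ if $|\bar\rho_{ij}^{\,D}|>\eta\psi/2$, and *quiet* otherwise. Each row and column has at most $\min\{p,O(\psi^{-2})\}=p^{\zeta+o(1)}$ decoys. Lemma A.6 therefore applies with $a=0$ to links, $a=\zeta$ to decoys, and $a=1$ to quiet pairs. We take $\epsilon$ so small that $\epsilon s_D\le\eta\psi/2$.

**Spectral and Frobenius norms.** Classify the pairs at $D_1$, and work first on the correlation scale. By Lemma A.6(ii) and (A.4), the following hold apart from boundedly many pairs in each row and column:

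- quiet pairs fail the first test in (2.8);
- decoys fail the second test;
- links satisfy $|\widehat\rho_{ij}^{\,D}-\rho_{ij}|\le b_D+\eta\psi$ for $D=D_1,D_2$.

If such a link is retained, its error is at most $b_{D_1}+\eta\psi$. If it is discarded, then
$$
|\rho_{ij}|\le\max\{b_{D_1}+s_{D_1},\ 2b_{D_2}+\sqrt\zeta\,s_{D_2}\}+2\eta\psi=\mathcal R_2+2\eta\psi .
$$
At the exceptional pairs the error is $O(\psi)$, by Lemma A.6(i) with $a=1$.

Thus all absolute row and column sums of the error are at most $m(\mathcal R_2+2\eta\psi)+O(\psi)$, and so is its spectral norm. Its squared Frobenius norm is at most $pm(\mathcal R_2+2\eta\psi)^2+O(p\psi^2)$. By Lemma A.5, $\max_i|\widehat\sigma_i-\sigma_i|=O_P(\omega)$, and $\sigma_i\le1$. Since $m\to\infty$ and $\mathcal R_2\ge\psi$, both bounds for $\widehat{\mathbf\Theta}$ follow.

**Elementwise norm.** Classify the pairs at $D_3$. By Lemma A.6(i) and (A.4), every link has $\rho_{ij}\in I_{ij}$, every quiet pair satisfies the first condition in (2.9), and every decoy satisfies the second. So the set constructed in Step 3 contains $\rho_{ij}$.

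The interval $I_{ij}$ has length at most $2(b_{D_4}+s_{D_4}+\eta\psi)\le2\mathcal R_\infty+2\eta\psi$. If zero is added, every $x\in I_{ij}$ satisfies
$$
|x|\le\max\{b_{D_3}+(1+\sqrt2)s_{D_3},\ 2b_{D_4}+(1+\sqrt{1+\zeta})s_{D_4}\}+2\eta\psi=2\mathcal R_\infty+2\eta\psi .
$$
The midpoint is therefore within $\mathcal R_\infty+\eta\psi$ of $\rho_{ij}$. Since $\mathcal R_\infty\ge\Psi(2,2)/2=\psi$, the bound for $\widetilde{\mathbf\Theta}$ follows.

**The full matrix and its inverse.** Let $\bar G^s=(\mathbf B_s'\mathbf B_s)^{-1}\mathbf B_s'y^s$. As in Lemma A.5,
$$
\Omega_{D_0}(\widehat G^2,\widehat G^1)=\mathbf H_2'\,\Omega_{D_0}(\bar G^2,\bar G^1)\,\mathbf H_1+O_P(\omega).
$$
The national factors of the two continents are independent, and the idiosyncratic part of $\bar G^s$ has variance $O(1/p)$. By Lemma A.4(i) and the analogue of (A.4) for the global factors,
$$
\Omega_{D_0}(\bar G^2,\bar G^1)=\mathbf I_k+O_P\big(D_0^{-\beta}+\sqrt{D_0/T}+1/p\big)=\mathbf I_k+o_P(\psi).
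$$
Hence $\|\widehat{\mathbf B}-\mathbf B\mathbf H_1\|_{\max}=o_P(\psi)$. The matrix thresholded in Step 1 has elementwise error $O_P(\omega)$. So $\widehat{\mathbf\Sigma}_u^s-\mathbf\Sigma_u^s$ has entries $o_P(\psi)$ and, with probability tending to one, at most $m$ nonzero entries per row. This proves the bound for $\widetilde{\mathbf\Sigma}$. It also shows that the idiosyncratic part of $\widehat{\mathbf\Sigma}$ has spectral norm error $O_P(m\psi)=o_P(1)$.

Finally, let $\mathbf A=(\mathbf B,\mathbf\Lambda)\mathbf N^{-1/2}$, where $\mathbf N$ is diagonal with entry $p$ for a global factor and $p_l$ for a factor of country $l$. By Assumption 3.1(ii), the singular values of $\mathbf A$ are bounded above and away from zero. By the block structure of $\mathbf\Lambda$, its estimate has spectral norm error $o_P(\psi)$ after the rotations above. The Woodbury formula
$$
\mathbf\Sigma^{-1}=\mathbf\Sigma_u^{-1}-\mathbf\Sigma_u^{-1}\mathbf A(\mathbf N^{-1}+\mathbf A'\mathbf\Sigma_u^{-1}\mathbf A)^{-1}\mathbf A'\mathbf\Sigma_u^{-1}
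$$
involves only matrices of bounded norm. It is therefore locally Lipschitz in $(\mathbf A,\mathbf\Sigma_u)$ under the spectral norm, with a constant that does not depend on $p$. Hence $\|\widehat{\mathbf\Sigma}^{-1}-\mathbf\Sigma^{-1}\|=O_P(m\psi)$. ∎
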